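# Among Symmetric Beta Priors, Only the Jeffreys Prior Makes Variational Bayes Prune Every Bernoulli Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes learning is often run with too many components, in the expectation that the redundant ones will be emptied. We ask for which hyperparameters this happens for *every* true distribution, in a mixture of $K$ Bernoulli products in dimension $M$ with Dirichlet$(a)$ and Beta$(b,b)$ priors. For global minimizers of the variational free energy and large samples, we prove that $b=1/2$, $a<(M+1)/2$ always works. Every fixed pair with $b\ne1/2$ fails for some true distribution once $M$ and $K$ are large, and selection of $K$ by the free energy then fails too. For $b<1/2$ the phase boundary is a line $a=Mb+\frac12-\kappa(\frac12-b)$. We show that $\kappa$ is of order $K^2$ for $10\le K\le M$, and that $\kappa=(K-2)M$ when $M$ is the length of a Hamming code with $K-1$ words.

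## 1 Introduction

Variational Bayes (VB) learning can remove the redundant components of a mixture automatically. Watanabe and Watanabe [2] bounded its free energy and found a transition in the Dirichlet hyperparameter $a$. Wang and Yang [3] proved matching bounds, emptying of the redundant components and consistent model selection. Pham, Le and Ho [4] recently obtained limit laws. The results of [3, 4] assume a compact set of natural parameters and an identifiable mixing measure. Neither assumption holds for an overfitted Bernoulli mixture with a Beta prior.

Kaji, Watanabe and Watanabe [1] brought the Beta hyperparameter $b$ into the phase diagram. They placed the phase without redundant components at

$$a<\tfrac{M+1}2,\qquad a<Mb+\tfrac12, \tag{1}$$

and suggested taking both $a$ and $b$ small. A user must choose $(a,b)$ without knowing the true distribution. It is therefore natural to ask which part of (1) removes the redundant components whatever that distribution is.

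In this paper we show that this part is a wedge around the line $b=1/2$, and that only the line itself works for all $K$ and $M$. The reason is that one extra component can make many parameters of the other components deterministic, or can release many of them from being so. We measure the largest such effect for $b<1/2$, exactly for an infinite family of models and up to a constant factor when $10\le K\le M$. For $b>1/2$ we give bounds that agree up to a constant factor on an infinite family.

The reduction of the free energy to a count of parameters follows [1, 2], and [5] for latent Dirichlet allocation. The uniform behavior of the Beta$(\frac12,\frac12)$ integral is the Krichevsky–Trofimov estimate [6]. Perfect codes were used in [7] to obtain independent tangent spaces of product tensors, and we use that idea in Lemma 3.

## 2 Bernoulli mixture

For $x\in\{0,1\}^M$ and $\mu\in[0,1]^M$ put $B(x|\mu)=\prod_m\mu_m^{x_m}(1-\mu_m)^{1-x_m}$. The model and its prior are

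$$p(x|\theta)=\sum_{k=1}^K\pi_kB(x|\mu_k),\qquad \pi\sim\mathrm{Dir}(a,\dots,a),\qquad \mu_{km}\sim\mathrm{Beta}(b,b),$$

with independent factors and $a,b>0$. The samples $x_1,\dots,x_N$ are drawn independently from an arbitrary distribution $p^*$ on $\{0,1\}^M$. We put $S=-\frac1N\sum_i\log p^*(x_i)$.

A *representation* of $p^*$ is an identity $p^*=\sum_{k=1}^j\pi_kB(\cdot|\mu_k)$ with all $\pi_k>0$. Repeated components are allowed. The least possible $j$ is the true number of components $K^*$.

A parameter $\mu_{km}$ is *free* if $0<\mu_{km}<1$. For $j\ge K^*$, let $E_j$ be the least number of free parameters in a representation with $j$ components. For $K\ge2$ define

$$\kappa(K,M)=\max\left\{\frac{E_{K^*}-E_j}{j-K^*}\ :\ p^*\text{ on }\{0,1\}^M,\ K^*<j\le K\right\}.$$

The ratio takes finitely many values, so the maximum exists. A point mass shows that $\kappa\ge0$.

## 3 Variational Bayes algorithm

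VB learning minimizes the variational free energy over distributions in which the labels are independent of $\theta$. Let $r_{ik}$ be the probability that sample $i$ has label $k$, and put

$$N_k=\sum_ir_{ik},\qquad \nu_{km}=\sum_ir_{ik}x_{im},\qquad \nu'_{km}=N_k-\nu_{km}.$$

After the distribution of $\theta$ is optimized, the VB free energy is $\bar F_K=\min_rG(r)$, where

$$G(r)=\sum_{i,k}r_{ik}\log r_{ik}-\log \mathbb E_{\rm prior}\Big[\prod_k\pi_k^{N_k}\prod_m\mu_{km}^{\nu_{km}}(1-\mu_{km})^{\nu'_{km}}\Big]. \tag{2}$$

A *VB solution* is a global minimizer of $G$. It is a fixed point of the VB e-step, so $r_{ik}$ depends on $i$ only through $x_i$.

Throughout, $N\to\infty$ with $p^*,K,M,a,b$ fixed, and all bounds are uniform over VB solutions.

## 4 Main Results

We write

$$\alpha=\tfrac{M+1}2-a,\qquad \beta=Mb+\tfrac12-a,\qquad c=\tfrac12-b.$$

Thus $\alpha=\beta+cM$, and (1) is the region $\alpha,\beta>0$. Order the counts as $N_{(1)}\ge\dots\ge N_{(K)}$. When $K\ge K^*$, the first $K^*$ of them are always of order $N$, by Lemma 1.

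**Definition.** Let $K>K^*$. VB learning *prunes* $p^*$ if $N_{(K^*+1)}=O_p(1)$. It *retains a redundant component* if $N/N_{(K^*+1)}=O_p(1)$. The pair $(a,b)$ is *safe* for $(K,M)$ if every $p^*$ with $K^*<K$ is pruned. It is *unsafe* if a redundant component is retained for some such $p^*$.

We call $(n,H)$ a *Hamming pair* if $n=2^s-1$ and $H=2^{n-s}$ for an integer $s\ge2$.

**Theorem 1** *Let $b<1/2$, $\beta>0$ and $K\ge2$. Then $(a,b)$ is safe for $(K,M)$ if $\beta>c\,\kappa(K,M)$, and unsafe if $\beta<c\,\kappa(K,M)$. Moreover:*

1. $\kappa(K,M)\le(K-1)\min\{M,\,2K-3\}$.
2. $\kappa(K,M)\ge d(d-5)/4$ *for every even $d\ge6$ with $d\le M$ and $\frac32d+1\le K$.*
3. $\kappa(K,M)=(K-2)M$ *if $(M,K-1)$ is a Hamming pair.*

Items 1 and 2 give $\kappa\asymp K^2$ for $10\le K\le M$. Hence, for fixed $a$ and $b<1/2$, the largest safe $K$ is of order $\sqrt M$ as $M\to\infty$.

**Theorem 2** *Let $\gamma=b-\frac12>0$, $\alpha>0$ and $K\ge2$.*

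1. *If $\alpha>2\gamma(K-1)M$, then $(a,b)$ is safe for $(K,M)$.*
2. *If $\alpha<\gamma nH/2$ for a Hamming pair with $n+2\le M$ and $H+2\le K$, then $(a,b)$ is unsafe for $(K,M)$.*

At $(K,M)=(H+2,n+2)$, the ratio of these two thresholds tends to $4$. Theorems 1 and 2 are proved in the Appendix. The next theorem singles out the Jeffreys prior.

**Theorem 3**

1. *Let $b=1/2$ and $a<(M+1)/2$. Then $(a,b)$ is safe for every $K\ge2$. For every $p^*$ and $K\ge K^*$,*
$$\bar F_K-NS=\big(\alpha K^*+Ka-\tfrac12\big)\log N+O_p(1).$$
*Minimizing $\bar F_K$ over $K\le K_{\max}$, for any fixed $K_{\max}\ge K^*$, selects $K^*$ with probability tending to one.*
2. *Let $\alpha,\beta>0$, and suppose that $|b-\frac12|\,nH>M+1$ for a Hamming pair with $n+2\le M$. Then there is a strictly positive $p^*$ with $K^*\le H+1$ such that a redundant component is retained for every $K>K^*$, and $\bar F_{K^*+1}-\bar F_{K^*}\to-\infty$ in probability.*

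*For every fixed $(a,b)$ with $b\ne1/2$, the hypotheses of item 2 hold for all large $M$.*

(Proof) For item 1, apply Lemma 2 with $c=0$. It gives pruning and the expansion, whose coefficient increases with $K$. If $K<K^*$, the model is a compact set that does not contain $p^*$. Then (4) shows that $\bar F_K-NS$ is of order $N$.

For item 2 with $b<1/2$, take $p^*$ from Lemma 3(i). Then

$$\beta+c(E_{H+1}-E_H)\le\alpha-cnH<0.$$

By Lemma 2, a redundant component is retained, and

$$\bar F_{H+1}-\bar F_H\le\big(\tfrac{M+1}2-cnH\big)\log N+O_p(1).$$

For $b>1/2$, take $p^*$ from Lemma 3(ii). The proof of Theorem 2(2) shows that a redundant component is retained. Inequality (9) with $K=H+1$ and $D=0$, together with Lemma 1, gives

$$\bar F_{H+2}-\bar F_{H+1}\le\big(\tfrac{M+1}2-\tfrac12\gamma nH+o_p(1)\big)\log N.$$

The leading coefficient is negative in both cases.

Finally, $\alpha,\beta>0$ for large $M$. The largest Hamming length $n\le M-2$ exceeds $(M-3)/2$, and $nH\ge2^{n-1}$. (Q.E.D.)

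## 5 Examples

The smallest case can be checked by hand. Let $M=3$, let $U$ be the uniform distribution, and let $\mathbf 1_z$ be the point mass at $z$. Then

$$p^*=\tfrac12B(\cdot|0.1,0.1,0.1)+\tfrac12B(\cdot|0.9,0.9,0.9)=0.32\,\mathbf 1_{000}+0.32\,\mathbf 1_{111}+0.36\,U.$$

Kruskal's theorem, stated in Appendix C, gives $K^*=2$ and $E_2=6$. We have $E_3=3$, because three subcubes of total dimension at most two cannot cover eight points.

For $b\le1/2$ and $\beta>0$, Lemma 2 gives the coefficient of $\log N$ in $\bar F_K-NS$:

$$\tfrac72\quad(K=2),\qquad \min\{\tfrac72+a,\ \tfrac52+6b\}\quad(K=3).$$

At $a=b=0.1$, which lies in (1), all three components are retained, and $K=3$ is preferred by $3.1$ against $3.5$.

This $p^*$ satisfies Assumption (A) of [1], so case 1 of Theorem 2 in [1] needs an additional hypothesis. Its proof takes the fit to have at least as many nondeterministic components as the truth. The second representation above has fewer.

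For a Hamming pair $(M,K-1)$, Theorem 1 places the boundary in $b<1/2$ at $b=\frac12-\alpha/((K-1)M)$.

| $(K,M)$ | $\kappa$ | boundary | value at $a=1$ |
|---|---|---|---|
| $(3,3)$ | $3$ | $b=(1+a)/6$ | $0.333$ |
| $(17,7)$ | $105$ | $b=(52+a)/112$ | $0.473$ |
| $(2049,15)$ | $30705$ | $b=(15352+a)/30720$ | $0.4998$ |

## 6 Conclusion

We proved that, among symmetric Beta priors, only the Jeffreys prior removes the redundant components for all true distributions and all model sizes. It needs no identifiability assumption. For $b<1/2$, the boundary of the safe region is determined by the tradeoff $\kappa$ between components and deterministic parameters.

These are worst-case results for global minimizers, and the unfavorable distributions rest on exact algebraic identities. We have not treated the boundary line itself or found the exact boundary for $b>1/2$. We also leave open whether $\kappa\asymp KM$ throughout $M\le K\le2^M/M$.

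## Appendix: Proofs

### A. The free energy

Put $\ell(\theta)=-\sum_i\log p(x_i|\theta)$ and $r^\theta_{ik}=\pi_kB(x_i|\mu_k)/p(x_i|\theta)$. Define

$$L(r,\theta)=\sum_{i,k}r_{ik}\log\frac{r_{ik}}{\pi_kB(x_i|\mu_k)}=\ell(\theta)+\sum_i\mathrm{KL}(r_i\|r_i^\theta). \tag{3}$$

For fixed $r$, the minimum $L(r)$ over $\theta$ is attained at $\hat\pi_k=N_k/N$, $\hat\mu_{km}=\nu_{km}/N_k$. The latter is arbitrary if $N_k=0$. We call this point $\hat\theta$.

For fixed $s>0$, uniformly in $t\ge0$,

$$\log\Gamma(s+t)=t\log t-t+(s-\tfrac12)\log(1+t)+O(1).$$

Apply this to the Dirichlet and Beta integrals in (2). Put $\omega_{km}=\min(\nu_{km},\nu'_{km})$ and use $\max(\nu_{km},\nu'_{km})\ge N_k/2$. Uniformly in the data and in $r$, we obtain

$$G(r)=L(r)+(Ka-\tfrac12)\log N+\Phi(r)+O(1), \tag{4}$$

where

$$\Phi(r)=\sum_k\Big\{\beta\log(1+N_k)+c\sum_m\log(1+\omega_{km})\Big\} \tag{5}$$

$$\phantom{\Phi(r)}=\sum_k\Big\{\alpha\log(1+N_k)-c\sum_m\log\frac{1+N_k}{1+\omega_{km}}\Big\}. \tag{6}$$

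Let $\hat p$ be the empirical distribution. Since KL is at most the $\chi^2$ divergence, the event $N\,\mathrm{KL}(\hat p\|p^*)\le R$ has probability at least $1-2^M/R$.

We fix $R$ and consider an arbitrary sequence of samples in this event, with $N\to\infty$, and of VB solutions $\hat r$. To prove an $O_p(1)$ bound, it suffices to prove the $O(1)$ bound along a subsequence of every such sequence. We therefore pass to subsequences freely.

On this event $\|\hat p-p^*\|=O(N^{-1/2})$ by Pinsker's inequality, and

$$\ell(\theta)-NS\ge N\,\mathrm{KL}(\hat p\|p(\cdot|\theta))-R. \tag{7}$$

Write $\tilde F_K=\bar F_K-NS-(Ka-\frac12)\log N$.

**Lemma 1** *Let $K\ge K^*$.*

(i) *A representation with $j\le K$ components and $E$ free parameters gives $\tilde F_K\le(\beta j+cE)\log N+O(1)$.*

(ii) $\Phi(\hat r)\le\tilde F_K+O(1)$.

(iii) $\sum_i\mathrm{KL}(\hat r_i\|r_i^{\hat\theta})=O(\log N)$ *and* $\|p(\cdot|\hat\theta)-p^*\|=O(\sqrt{\log N/N})$.

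(Proof) Let $\theta$ be the representation, completed by empty components, and take $r=r^\theta$. Then $L(r)\le\ell(\theta)=NS$. The $j$ nonzero counts are of order $N$. So is $\omega_{km}$ for each free parameter, and every other $\omega_{km}$ is zero. Thus (4) and (5) give (i).

Equations (3), (4) and (7) give (ii). Together with (i) and $|\Phi|=O(\log N)$, they bound both $\sum_i\mathrm{KL}(\hat r_i\|r_i^{\hat\theta})$ and $N\,\mathrm{KL}(\hat p\|p(\cdot|\hat\theta))$ by $O(\log N)$. Pinsker's inequality gives (iii). (Q.E.D.)

Along a subsequence, $\hat\theta$ converges. We say that a component *survives* if its limiting weight is positive. By (iii), the limits of the surviving components form a representation of $p^*$, which we call the *limit representation*.

**Lemma 2** *Let $b\le1/2$, $\beta>0$, $K\ge K^*$ and $\lambda=\min_{K^*\le j\le K}(\beta j+cE_j)$. Then $\tilde F_K=\lambda\log N+O(1)$. The limit representation attains this minimum, and $N_k=O(1)$ for every component that does not survive.*

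(Proof) Let the limit representation have $j$ components and $E$ free parameters. Each of these parameters has $\omega_{km}$ of order $N$. All terms of (5) are nonnegative, so

$$\Phi(\hat r)\ge(\beta j+cE)\log N+\beta\sum_{k\text{ not surviving}}\log(1+N_k)-O(1).$$

Lemma 1 gives $\Phi(\hat r)-O(1)\le\tilde F_K\le\lambda\log N+O(1)$. Since $\beta j+cE\ge\lambda$, all the claims follow. (Q.E.D.)

### B. Two mixtures built on Hamming codes

Let $(n,H)$ be a Hamming pair and let $C\subset\{0,1\}^n$ be the Hamming code. It has $H$ words and minimum distance three, and every nonzero word of its dual has weight $(n+1)/2$ [8].

Let $U_C$ and $U$ be uniform on $C$ and on $\{0,1\}^n$. Let $V_\delta$ be the law of a uniform codeword whose bits are flipped independently with probability $\delta\in(0,\frac12)$. It is a mixture of $H$ components, all of whose parameters are free.

The flips multiply the Fourier coefficient at $y$ by $(1-2\delta)^{|y|}$, and the coefficients of $U_C$ vanish off the dual code. Hence

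$$V_\delta=\rho\,U_C+(1-\rho)U,\qquad \rho=(1-2\delta)^{(n+1)/2}. \tag{8}$$

Let $u=(\frac12,\frac12)$ and $v=(\frac23,\frac13)$ be distributions on $\{0,1\}$, and put

$$W_\varepsilon=(1-\varepsilon)\,U_C\otimes v\otimes v+\varepsilon\,U\otimes u\otimes u.$$

Let $\Psi$ be the polynomial map $(w,\mu)\mapsto\sum_kw_kB(\cdot|\mu_k)$ with unconstrained weights. In the next lemma, *extending* a distribution means appending independent fair bits until there are $M$ coordinates.

**Lemma 3** *Let $\delta,\varepsilon>0$ be sufficiently small.*

(i) *For $M\ge n$, the extension of $V_\delta$ has $K^*=H$, $E_H=HM$ and $E_{H+1}\le HM+M-nH$.*

(ii) *The defining representation of $W_\varepsilon$ is its only one with at most $H+1$ components, up to order, and the derivative of $\Psi$ there is injective. For $M\ge n+2$, the extension of $W_\varepsilon$ has $K^*=H+1$. It also has a representation with $H+2$ components in which every parameter is free.*

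(Proof) (i) Take representations of $V_\delta$ with at most $H$ components, and let $\delta\to0$. Any limit represents $U_C$. A subcube contained in $C$ is a single point, so the limit consists of the $H$ codewords.

At this limit, the partial derivatives of $\Psi$ for the codeword $z$ span the functions supported within distance one of $z$. These balls are disjoint, so the derivative is injective. Thus $\Psi$ is injective near the limit. For small $\delta$, the defining representation of $V_\delta$ is therefore its only one with at most $H$ components.

These components are linearly independent, being close to distinct point masses. In a representation of the extension with $H$ components, this forces every appended factor to be a fair bit. Hence $E_H=HM$. Identity (8) gives $H+1$ components with $H(M-n)+M$ free parameters.

(ii) Split each component into a first factor, on $n$ bits, and a second factor, on two bits. Take representations with at most $H+1$ components and let $\varepsilon\to0$. As in (i), for every $z\in C$ some component has a first factor $f_z\to\mathbf 1_z$.

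For small $\varepsilon$, $U$ is not in the span of the $f_z$. Otherwise, restriction to $C$ would show that the coefficients are bounded, and the combination would tend to zero off $C$.

As a $2^n\times4$ matrix, $W_\varepsilon$ has $U$ in its column space. So there is exactly one further component, and all $H+1$ first factors are linearly independent. Each second factor then lies in the row space, which is spanned by $v\otimes v$ and $u\otimes u$.

The determinant of $s\,v\otimes v+t\,u\otimes u$ is a nonzero multiple of $st$. Hence each second factor is $v\otimes v$ or $u\otimes u$. The first kind must account for $U_C$, which takes at least $H$ components, and the second must account for $U$. This proves uniqueness, and marginalization gives $K^*=H+1$ for the extension.

The partial derivatives for the codeword $z$ span the $n+3$ functions

$$\mathbf 1_x\otimes v\otimes v\ \ (\mathrm{dist}(x,z)\le1),\qquad \mathbf 1_z\otimes u\otimes v,\qquad \mathbf 1_z\otimes v\otimes u.$$

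Those for the last component span the $(n+3)$-dimensional space generated by

$$h\otimes u\otimes u\ \ (h\text{ affine}),\qquad U\otimes u\otimes v,\qquad U\otimes v\otimes u.$$

Compare coefficients in the basis $\{u,v\}^{\otimes2}$. The balls are disjoint and $U$ is not supported on $C$, so the sum of these spaces is direct. The derivative is therefore injective.

Finally, (8) gives, for any $\delta'\in(0,\frac12)$ and the corresponding $\rho$,

$$W_\varepsilon=\frac{1-\varepsilon}{\rho}\,V_{\delta'}\otimes v\otimes v+U\otimes\Big(\varepsilon\,u\otimes u-\frac{(1-\varepsilon)(1-\rho)}\rho\,v\otimes v\Big).$$

For small $\delta'$ the bracket is a positive $2\times2$ matrix. Its columns are positive combinations of $(1,\eta)$ and $(\eta,1)$ for small $\eta>0$. It is thus a sum of two positive matrices of rank one. (Q.E.D.)

### C. Proof of Theorem 1

If $\beta>c\kappa$, then for every $p^*$ the minimum in Lemma 2 is attained only at $j=K^*$, so $p^*$ is pruned. If $\beta<c\kappa$, then for some $p^*$ it is not attained at $j=K^*$. Every limit representation of that $p^*$ has more than $K^*$ components, so a redundant component is retained.

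For the bounds on $\kappa$ we use two published facts. A *product function* is a nonzero function $\prod_mg_m(x_m)$.

- **Kruskal's theorem** (multiway form [9], stated in [10, Theorem 1]). Let $q\ge2$. Consider a sum of $q$ product functions of $2q-1$ binary variables, whose $q$ factors in each variable are pairwise nonproportional. It has no other decomposition into at most $q$ product functions.
- **Splitting theorem** (Lovitz and Petrov [10, Corollary 10]). Suppose that $t\ge2$ product functions of at least two binary variables sum to zero, and no nonempty proper subset does. Then, in all but at most $t-2$ variables, their factors are all proportional.

The second statement follows from the cited corollary because such a set is connected as a matroid.

**Item 1.** The bound $(K-1)M$ follows from $E_{K^*}\le K^*M$. For the other bound we may assume $M\ge2$.

Take representations attaining $E_{K^*}$ and $E_j$, and subtract them. Partition the terms into minimal blocks with sum zero. Suppose that a block has $s$ terms from the first representation and $s'$ from the second.

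Replacing the former terms by the latter gives another representation, so $s'\ge s$. If $s'=s$, the minimality of $E_{K^*}$ shows that the block contributes at most zero to $E_{K^*}-E_j$.

If $s'>s$, the splitting theorem shows that all terms of the block have the same parameter in all but at most $s+s'-2$ coordinates. Those common coordinates contribute at most zero. The block therefore contributes at most

$$s(s+s'-2)\le s(2s-1)(s'-s)\le(K-1)(2K-3)(s'-s).$$

The numbers $s'-s$ add up to $j-K^*$, which proves item 1.

**Item 2.** Appending constant coordinates does not change any $E_j$, so we may assume $M=d=2q+2$, with $q\ge2$. Let $e_i$ be the unit vectors and $|x|$ the Hamming weight. Take $p^*$ proportional to

$$h_\varepsilon(x)=\sum_{i=1}^d\varepsilon^{\mathrm{dist}(x,e_i)-1}+\Lambda\sum_{l=1}^qt_l^{|x|},$$

where the distinct numbers $t_l>0$ and the constant $\Lambda>0$ are chosen below. This is a sum of $d+q$ positive product functions. At weight $k$, the first sum equals $k\varepsilon^{k-2}+(d-k)\varepsilon^k$.

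*A representation with two more components.* For $0\le k\le d$ with $k\ne1$, let $\varphi_k$ be the value of $h_\varepsilon$ at weight $k$. Put $\varphi_1=1+\Lambda\sum_lt_l$. Define a linear functional on polynomials of degree at most $d$ by $J(t^k)=\varphi_k$. As $\varepsilon\to0$,

$$J(g)\to\Lambda\sum_lg(t_l)+J_0(g),\qquad J_0(g)=d\,g_0+g_1+2g_2,$$

where $g_k$ is the coefficient of $t^k$ in $g$.

We make the two quadratic forms $J(g^2)$, for $\deg g\le q+1$, and $J(tg^2)$, for $\deg g\le q$, positive definite. Put $P(t)=\prod_l(1-t/t_l)$. The parts multiplied by $\Lambda$ are positive semidefinite, with kernels $\{(\xi+\zeta t)P\}$ and $\{\xi P\}$ respectively. As all $t_l\to\infty$,

$$J_0\big((\xi+\zeta t)^2P^2\big)\to d\xi^2+2\xi\zeta+2\zeta^2,\qquad J_0(tP^2)\to1.$$

Both limits are positive definite. It thus suffices to fix large $t_l$, then a large $\Lambda$, and then take $\varepsilon$ small.

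Now define $\varphi_{d+1}$ so large that $J(tg^2)$ is also positive definite for $\deg g\le q+1$. Gaussian quadrature [11] gives $q+2$ positive nodes $s_l$ and positive weights $w_l$ with $\varphi_k=\sum_lw_ls_l^k$ for $k\le d+1$. Hence

$$h_\varepsilon(x)=\sum_{l=1}^{q+2}w_ls_l^{|x|}+\big(\varepsilon^{-1}+(d-1)\varepsilon-1\big)\sum_{i=1}^d\mathbf 1_{e_i}(x),$$

and so $E_{d+q+2}\le(q+2)d$.

*The minimal representations.* Consider any decompositions of $h_\varepsilon$ into at most $d+q$ nonnegative product functions, along a sequence $\varepsilon\to0$.

For each $i$, some term $T_i$ has $T_i(e_i)\ge1/((d+q)\varepsilon)$. Its values at the neighbors of $e_i$ are bounded, because $h_\varepsilon$ is bounded off the points of weight one. The product structure gives

$$T_i(x)=O\big(\varepsilon^{\mathrm{dist}(x,e_i)-1}\big)\qquad(x\ne e_i).$$

So the $T_i$ are distinct, and they tend to zero at every point of weight at least three.

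At most $q$ terms remain. On the subcube $x_1=x_2=x_3=1$ they are bounded, and their sum tends to $\Lambda\sum_lt_l^{|x|}$. This subcube has $2q-1$ variables. By Kruskal's theorem, there are exactly $q$ remaining terms, and along a subsequence they converge there to the functions $\Lambda t_l^{|x|}$.

The same holds on $x_4=x_5=x_6=1$. The two labelings agree, since the values at $(1,\dots,1)$ are distinct. The two subcubes together contain $(1,\dots,1)$ and all its neighbors, and these values determine a product function. Hence the convergence holds on the whole cube, and all $qd$ parameters of these terms are eventually free.

Evaluating at $e_i+e_m$, for $i\ne m$, now gives

$$T_i(e_i+e_m)+T_m(e_i+e_m)\to2.$$

So coordinate $m$ is free in $T_i$, or coordinate $i$ is free in $T_m$. Since the sequence was arbitrary, for all small $\varepsilon$ we have $K^*=d+q$ and $E_{K^*}\ge qd+d(d-1)/2$. As $K^*+2=\frac32d+1\le K$, we conclude that

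$$\kappa\ge\tfrac12\big(E_{K^*}-E_{K^*+2}\big)\ge d(d-5)/4.$$

**Item 3.** Lemma 3(i) with $n=M$ gives $\kappa\ge(K-2)M$. For the converse we show that $E_{K^*}-E_j\le(K-2)M$ whenever $K^*<j\le K$. This is clear if $E_j\ge M$.

If $E_j<M$, the support of $p^*$ has at most

$$2^{E_j}+j-1\le2^{M-1}+K-1<2^M$$

points. No component can then have $M$ free parameters, so $E_{K^*}\le(K-1)(M-1)$. For $M\ge7$ we have $K-1\ge M$, and this bound is at most $(K-2)M$.

For $M=K=3$ the bound is $4$, which suffices unless $E_j=0$. In that case the support has at most three points, so $E_{K^*}\le2$. (Q.E.D.)

### D. Proof of Theorem 2

Here $c=-\gamma<0$. By (6), component $k$ contributes at least $\alpha\log(1+N_k)$ to $\Phi$.

**Item 1.** Call the $K^*$ largest components *large* and the others *small*. Let $D$ be the total count of the small ones. The large counts are of order $N$, and Lemma 1 gives $\Phi(\hat r)\le(\alpha+\gamma M)K^*\log N+O(1)$. Hence

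$$D=O(N^{\gamma MK^*/\alpha})=O(N^{1/2-\eta})$$

for some $\eta>0$. If $D=0$ there is nothing to prove. Otherwise we delete the small components and compare free energies.

Put $s_i=\sum_{k\text{ small}}\hat r_{ik}$. This depends only on $x_i$, and every observed pattern occurs on the order of $N$ times. So $s_i=O(D/N)$.

Let $r'_{ik}=\hat r_{ik}/(1-s_i)$ for large $k$, and $r'_{ik}=0$ otherwise. All the counts of the large components change by factors $1+o(1)$, so

$$\Phi(r')\le\Phi(\hat r)-\alpha\sum_{k\text{ small}}\log(1+N_k)+O(1).$$

Obtain $\theta'$ from $\hat\theta$ by deleting the small components and renormalizing. The chain rule gives

$$(1-s_i)\,\mathrm{KL}(r'_i\|r_i^{\theta'})\le\mathrm{KL}(\hat r_i\|r_i^{\hat\theta}).$$

By Lemma 1(iii), the sum of divergences in (3) therefore increases by at most $o(1)$.

Next, write $p(\cdot|\hat\theta)=(1-D/N)\,p(\cdot|\theta')+(D/N)\,g$, where $g$ is a probability distribution. The inequality $\log t\le t-1$ and Lemma 1(iii) give

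$$\ell(\theta')-\ell(\hat\theta)\le D\max_{x:\,p^*(x)>0}\left|\frac{\hat p(x)}{p(x|\theta')}-1\right|=O\Big(D\sqrt{\tfrac{\log N}N}+\tfrac{D^2}N\Big)=o(1).$$

Thus $L(r')\le L(\hat r)+o(1)$. Since $G(r')\ge G(\hat r)$, equation (4) forces every small count to be $O(1)$.

**Item 2.** Take $p^*$ from Lemma 3(ii). For the moment allow any $K\ge H+1$, and suppose that exactly $H+1$ components survive. Let $D=o(N)$ be the total count of the others.

On the first $n+2$ coordinates, the limit representation is the defining representation of $W_\varepsilon$. The derivative of $\Psi$ is injective there, so $\Psi$ has a local Lipschitz inverse on its image. By Lemma 1(iii), the surviving parameters in these coordinates are within $O(D/N+\sqrt{\log N/N})$ of their limits.

In particular, $\omega_{km}=O(D+\sqrt{N\log N})$ for the $H$ codeword components and all $m\le n$. Then (6) gives

$$\Phi(\hat r)\ge\alpha(H+1)\log N+\alpha\log(1+D)+\gamma nH\log\frac N{D+\sqrt{N\log N}}-O(1). \tag{9}$$

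Now let $K\ge H+2$. The representation with all parameters free and Lemma 1 give $\Phi(\hat r)\le\alpha(H+2)\log N+O(1)$. Hence

$$\gamma nH\log\frac N{D+\sqrt{N\log N}}\le\alpha\log\frac N{1+D}+O(1).$$

If $D\ge\sqrt{N\log N}$ along a subsequence, this forces $\gamma nH\le\alpha$, because $N/D\to\infty$. If $D<\sqrt{N\log N}$ along a subsequence, it forces $\gamma nH/2\le\alpha$. Both contradict the hypothesis. So at least $H+2=K^*+1$ components survive in every limit. (Q.E.D.)
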